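# Multi-Agent Trustworthy Consensus under Arbitrary Attack Schedules: Exact Agreement and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for consensus with stochastic trust observations rely on malicious agents attacking often enough to be identified. We remove this requirement. In our model, an attack may overwrite the attacker's memory and messages, a malicious agent executes the protocol whenever it does not attack, and a colluding adversary chooses the attack times adaptively. The graph is known and undirected, its legitimate subgraph is connected, and the set of initial values is finite. We prove that any known positive gap between the expected trust values gives exact agreement in finite time, with any prescribed error probability and any number of malicious agents. Each malicious agent contributes at most one value to the agreed average.

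We then determine how long agreement takes when the observations are conditionally independent and their two laws have total variation distance $q$. On some graphs, a chain of $h$ colluders forces every protocol to wait as long as oriented bond percolation with parameter $q$ needs to cross a strip of width $h$. We match this bound up to a polynomial factor when an attack is revealed with probability $q$ and without false alarms, as for overlapping uniform laws of equal width. For such laws, the worst-case number of rounds is polynomial in the number of agents if $q\ge p_c\approx0.6447$ and exponential if $0<q<p_c$. These protocols may use exponentially long messages. For the uniform laws with $q\ge p_c$, polynomial length suffices when fewer than a third of the agents are malicious.

## I. Introduction

Agreement based on transmitted data alone requires a small fraction of malicious agents and a highly connected network [7], [8]. Physical measurements can lift both restrictions. If each transmission comes with a stochastic trust observation [2], legitimate agents can learn which neighbors to ignore and reach consensus against a malicious majority [3].

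This approach has been extended to increasingly cautious attackers. They attack in every round in [3] and at a positive rate in [4]. Akgün, Aydın, Gil, and Nedić [1] allow dependent attack decisions, provided that lower bounds on the attack probabilities add up to order $\sqrt{t\ln t}$ by time $t$. In each case the attacker must supply the evidence for its own removal. A strategic attacker has no reason to do so. We ask what trust observations can guarantee against every attack schedule, and how long that guarantee takes to achieve.

Some link between trust and behavior is needed for this question. We assume that an agent that is not attacking executes the protocol from its current memory, which earlier attacks may have corrupted. The malicious agents in the simulations of [1] behave in this manner: they reset their value when they attack and perform a consensus update otherwise.

The main difficulty is collusion. One agent can lie in every round while an accomplice erases the resulting evidence from its own memory. Each erasure is itself an attack, but one is needed only when evidence appears. A second accomplice erases the evidence against the first, and so on. The attacks may thin out geometrically along the chain, so that a persistent lie is delivered by an agent that almost never attacks. They may also multiply, because each erasure is observed from both sides. We show that this competition determines the time needed for consensus.

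Let $N$ be the number of agents, and let $h$ bound the number of agents on a malicious path. Under the model of Section II, our contributions are as follows.

1) *Consensus without an Attack Rate:* A known gap $\Delta>0$ between conditional mean trust values gives exact agreement in $O(N^4(1+1/\Delta)^{2h+2}\ln(N/\delta))$ rounds, with probability $1-\delta$ (Theorem 1). Neither independence nor knowledge of the means is required. If all malicious neighbors of legitimate agents attack sufficiently often, the result is exactly the legitimate average.

2) *Lower Bound for All Protocols:* For independent observations at total variation distance $q$, there are graphs of maximum degree three on which any protocol needs $\tau_q(h)$ rounds, where $\tau_q(h)$ is a percolation crossing time (Theorem 3). Exponential dependence on $h$ is therefore unavoidable for small $\Delta$.

3) *Sharp Threshold:* If an attack is revealed with probability $q$ and there are no false alarms, $O(N^2(h\ln N+\ln(1/\delta))\,\tau_q(h))$ rounds suffice on every graph (Theorem 2). When this $q$ is the total variation distance, polynomially many rounds suffice on all graphs exactly when $q\ge p_c$ (Corollary 1).

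4) *Short Messages and False Alarms:* With fewer than $N/3$ malicious agents, polynomial communication suffices for overlapping uniform laws of equal width with $q\ge p_c$. Polynomially many rounds suffice for all laws with $q$ close enough to one (Propositions 1 and 2).

These results have costs that the algorithm of [1] avoids. That algorithm sends scalars, does not know the graph, and is analyzed without any assumption on behavior between attacks. Theorems 1 and 2 use messages indexed by the paths of the graph, and their bounds count rounds.

### A. Related Work

The closest works are [1], [3], [4], together with [5], which replaces the observation window by a confidence schedule. All rely on eventually correct classification of neighbors. We borrow from [1], [4] the use of the most trusted neighbor as a reference for the unknown legitimate mean. Anand and Pappas [6] bound the damage that one stealthy robot can do to a shared map under specified detectors. Our lower bound applies to every protocol and arises from collusion.

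That colluding relays can defeat neighbor monitoring was noted for routing in [12]. Cheating that is caught with a fixed probability is studied in cryptography under the name of covert adversaries [13].

Several of our tools are classical. The task is interactive consistency [7]. Our last step is the protocol of Dolev and Strong [9], with signatures replaced by a broadcast primitive as in Srikanth and Toueg [10]. Relaying along all paths goes back to Dolev [8]. The lower bound combines a duplicated-network argument in the style of [11] with disagreement percolation [14], [15]. The percolation estimates and the contour method come from [16], [17]. To our knowledge, the construction of the broadcast primitive from trust observations and the matching percolation bounds on consensus time are new.

## II. Consensus with Colluding Malicious Agents

We first state the task and the attack model, and then give the algorithms.

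### A. Notation

Paths in the communication graph are simple and have a direction. For a path $\pi$, we write $|\pi|$ for its number of edges and $\pi^-$ for the path without its last vertex. An *extension* of $\pi$ is a path that has $\pi$ as a prefix, including $\pi$ itself.

### B. The Consensus Task

The agents $\mathcal N=\{1,\dots,N\}$ communicate over an undirected graph $G$, and $\mathcal N_i$ is the neighborhood of $i$. The partition of $\mathcal N$ into legitimate agents $\mathcal L$ and malicious agents $\mathcal M$ is fixed and unknown. Each initial value $x_i(0)$ belongs to a known finite set $\mathcal X\subset[-\eta,\eta]$ containing $\pm\eta$, where $\eta>0$. The nominal value $\bar x_{\mathcal L}$ is the average of the legitimate initial values.

**Assumption 1 (Network).** We have $|\mathcal L|\ge2$, and $\mathcal L$ induces a connected subgraph. Every path consisting of malicious agents has at most $h$ vertices. Each agent knows $G$, its own index, the round number, and $h\in\{1,\dots,N\}$.

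The choice $h=N$ is always valid. A small $h$ is compatible with a malicious majority.

**Definition 1.** A protocol achieves *trustworthy consensus* in $T$ rounds with error $\delta$ if the following holds for every admissible $\mathcal L$, all initial values, and every adversary. With probability at least $1-\delta$, all legitimate agents output at time $T$ the same vector $y\in(\mathcal X\cup\{\bot\})^N$, and $y_\ell=x_\ell(0)$ for every $\ell\in\mathcal L$.

The consensus value $z$ is the average of the entries of $y$ other than $\bot$. It is common to the legitimate agents and satisfies

$$|z-\bar x_{\mathcal L}|\le 2\eta|\mathcal M|/N. \tag{1}$$

Thus a malicious agent can choose its entry or abstain, and nothing more. It could already choose its entry without ever attacking.

### C. Attack and Trust Models

Agent $i$ enters round $t=0,1,\dots$ with memory $\sigma_i(t)$. The round has three steps.

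1. The adversary sees the entire past and chooses attack indicators $f_m(t)\in\{0,1\}$ for $m\in\mathcal M$. If $f_m(t)=1$, it replaces the memory of $m$ arbitrarily and chooses the messages of $m$, which may differ between neighbors. For legitimate agents, $f_i(t)=0$.
2. Agents that do not attack send the messages prescribed by their memories. Each agent $i$ receives its messages and an observation $\alpha_{ij}(t)\in[0,1]$ about each $j\in\mathcal N_i$.
3. Every agent applies the protocol's update, which may be randomized, to its current memory, messages, and observations. The result is $\sigma_i(t+1)$.

A variable "at time $t$" means its value in $\sigma_i(t)$, before any overwrite in round $t$. Missing or malformed messages are replaced by a valid default. Let $\mathcal H_t$ denote the history through step 1 of round $t$.

We use two trust models. Both apply to all observers, including malicious ones.

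**Assumption 2 (Mean Gap).** The conditional mean $\mu_{ij}(t)=\mathbb E(\alpha_{ij}(t)\mid\mathcal H_t)$ equals a constant $E_{\mathcal L}$ if $f_j(t)=0$, and is at most $E_{\mathcal L}-\Delta$ if $f_j(t)=1$. The agents know $\Delta\in(0,1]$ but need not know $E_{\mathcal L}$.

**Assumption 3 (Independent Observations).** Given $\mathcal H_t$, the observations of round $t$ are independent over all ordered pairs of neighbors, and $\alpha_{ij}(t)$ has law $P_{f_j(t)}$. The laws $P_0,P_1$ are known. We write $q=\sup_A(P_1(A)-P_0(A))$ for their total variation distance.

We call the laws *conclusive* if some set $A$ has $P_0(A)=0$ and $P_1(A)=q$. Uniform laws on two intervals of equal length are conclusive.

**Remark 1.** Behavior between attacks cannot be left unrestricted. Otherwise the adversary could deviate while always producing the law $P_0$. This is the case $q=0$ of Theorem 3, in which no number of rounds suffices.

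### D. Trusted Path Learning

Fix an integer window length $W$, and put

$$D=NW,\qquad T=N^2W.$$

Our basic object is a *signal* with an owner $s$. For each path starting at $s$, its last agent records whether the path is *cut*. No path is cut initially, and the protocol never undoes a cut. The owner *raises* the signal by cutting the trivial path $(s)$. An agent *accepts* the signal once all paths from $s$ to that agent are cut. In particular, the owner accepts exactly when it raises.

With this convention, a genuine signal and evidence of an attack have the same effect: they cut paths. An attacker that tries to suppress a signal therefore helps to deliver it. It cannot forge the signal of a legitimate owner, because an entirely legitimate path remains uncut.

Algorithm 1 is used under Assumption 2. Its parameters are

$$\lambda=\frac{\Delta}{1+\Delta}\le\frac12,\qquad \Lambda=\ln\frac{2N^2}{\delta},\qquad \xi=\sqrt{T\Lambda/2}.$$

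Each agent keeps the aggregate trust values $\beta_{ij}(t)=\sum_{k<t}\alpha_{ij}(k)$ and their maximum $\beta_i^*(t)=\max_{j\in\mathcal N_i}\beta_{ij}(t)$.

> **Algorithm 1: Path learning from a mean gap** (agent $i$, each path $\pi$ from $s$ to $i$)
>
> 1. Let $g_{\pi,0}(t)$ be the indicator that $\pi$ is cut. For $1\le d\le\min\{|\pi|,h+1\}$, keep a score $g_{\pi,d}(t)$, initially $0$. Send all these values to the neighbors.
> 2. If $|\pi|\ge1$, let $j$ precede $i$ on $\pi$, and let $\hat g\in[0,1]$ denote values received from $j$. For $d\ge1$, compute
> $$g_{\pi,d}(t+1)=\lambda\,\hat g_{\pi^-,d-1}(t)+(1-\lambda)\bigl(1-\alpha_{ij}(t)\bigr), \tag{2}$$
> $$\hat R_{\pi,d}(t)=\sum_{k<t}g_{\pi,d}(k)-(1-\lambda^d)\bigl(t-\beta_i^*(t)\bigr).$$
> 3. If $|\pi|\ge1$, cut $\pi$ at time $t$ when $\hat R_{\pi,d}(t)>5\xi$ for some $d\ge1$, or when $\beta_i^*(t)-\beta_{ij}(t)>2\xi$.

The update (2) does not use the relay's own memory. An overwrite therefore affects a relayed score only in the round of the attack.

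Algorithm 2 is used under Assumption 3, with a set $A$ such that $P_0(A)=0$. An observation in $A$ is an *alarm*.

> **Algorithm 2: Path learning from alarms** (agent $i$)
>
> 1. Keep a set $K_i$ of *marked* paths, initially empty, among the paths that start at $s$ and contain $i$. Send $K_i$ to the neighbors. To cut a path ending at $i$, mark all its extensions.
> 2. Say that a neighbor $j$ *objects* to $\pi$ in round $t$ if $\alpha_{ij}(t)\in A$ or the set received from $j$ contains $\pi$.
> 3. For each path $\pi$ that starts at $s$, contains $i$, and is unmarked before this update:
>    - (a) if the successor of $i$ on $\pi$ objects to $\pi$, mark $\pi$;
>    - (b) if the predecessor of $i$ on $\pi$ objects to $\pi$, cut the prefix of $\pi$ that ends at $i$.

Rule (a) sends evidence backward along the path, so that a cover-up must contain it in both directions.

Algorithm 3 runs one signal $(a,x,s)$ for each $a,s\in\mathcal N$ and $x\in\mathcal X$. Its owner is $s$, and it means that $s$ endorses $x$ as the value of $a$. All signals run in parallel on the same trust observations.

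> **Algorithm 3: Agreement from signals** (agent $i$, following [9], [10])
>
> 1. At time $0$, raise $(i,x_i(0),i)$.
> 2. At each time $kD$, $k=1,\dots,N$, after updating the cuts, *adopt* $(a,x)$ if the signals $(a,x,s)$ have been accepted for at least $k$ owners $s$, including $s=a$. On adopting $(a,x)$, raise $(a,x,i)$.
> 3. At time $T$, set $y_a=x$ if $x$ is the unique value for which $(a,x)$ was adopted. Otherwise set $y_a=\bot$.

Message length is polynomial in $N$, $|\mathcal X|$, and the number of paths in $G$. The last quantity can be exponential in $N$. It is polynomial on the graphs of our lower bound.

## III. Analysis

Section III-A collects the percolation estimates. Section III-B proves two properties of path learning, from which Section III-C derives consensus. Section III-D gives the lower bound, and Section III-E identifies the threshold. Section III-F treats short messages and false alarms.

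### A. Preliminary Results

Consider sites $(c,t)\in\mathbb Z\times\mathbb Z_{\ge0}$ with links $(c,t)\to(c\pm1,t+1)$. Each link is open independently with probability $q$. The sites with $c+t$ even carry the usual oriented bond percolation, and the other sites carry an independent copy. Let $p_c$ be its critical probability. Numerically, $p_c\approx0.6447$ [19].

Let $\mathcal C(h,n)$ be the event that an open directed path leads from $\{0\}\times[0,n]$ to $\{h\}\times[0,n]$. Such a path contains a crossing that stays in columns $0,\dots,h$, and also a crossing of every smaller width. Define

$$\tau_q(h)=\min\{n:\mathbb P(\mathcal C(h,n))\ge1/4\},$$

with $\tau_0(h)=\infty$. Consecutive time blocks use disjoint links, so

$$\mathbb P\bigl(\mathcal C(h,m\tau_q(h))\bigr)\ge1-(3/4)^m. \tag{3}$$

**Lemma 1.** For all $h\ge1$:

(a) If $q>0$, then $\tfrac14(2q)^{-h}\le\tau_q(h)\le h+q^{-h}$.

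(b) If $0<q<p_c$, then $\tau_q(h)\ge c\,e^{\gamma h}$ for constants $c,\gamma>0$ depending only on $q$.

(c) If $q\ge p_c$, then $\tau_q(h)\le Ch^{5/2}$ for an absolute constant $C$.

*Proof.* Let $\theta_h$ be the probability that an open path of $h$ steps starts at the origin. A union bound over starting sites gives $\mathbb P(\mathcal C(h,n))\le n\theta_h$. Counting paths gives $\theta_h\le(2q)^h$. For $q<p_c$, $\theta_h$ decays exponentially in $h$ [16]. This proves both lower bounds.

The straight diagonal crossings use disjoint links, and each is open with probability $q^h$. One of the first $\lceil q^{-h}\rceil$ is open with probability at least $1-1/e$. This completes (a).

For (c), we use [17, Theorems 1.2 and 1.3, Proposition 4.1(iii)]. These give constants $c_1,\varepsilon>0$ and integers $w_n\ge\varepsilon n^{2/5}$ such that, at $p_c$ and for all large $n$, the box $[0,3w_n]\times[0,n]$ is crossed from left to right with probability at least $c_1$. By monotonicity in $q$, some $n=O(h^{5/2})$ satisfies $\mathbb P(\mathcal C(h,n))\ge c_1$. A bounded number of consecutive blocks raises this probability to $1/4$. ∎

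The next lemma is the standard contour argument [16] and is needed only for Proposition 2. Surround each site with $c+t$ even by the diamond $|x-c|+|y-t|\le1$. The diamonds tile the plane, and each side crosses one link. A *contour* in a strip $[0,k]\times[0,W]$ is a self-avoiding path along these sides that starts at height $0$ and stays in the strip.

**Lemma 2.** Let $k\ge1$ and $W\ge2k$. In any configuration in which $\mathcal C(k,W)$ fails, some contour has $n\ge W$ sides and crosses at least $n/4$ closed links.

*Proof.* Among the even sites of height at most $W$, let $U$ consist of those with $c\le0$ and those reachable from column $0$ inside the strip. No site of $U$ has $c\ge k$. Orient each side between heights $0$ and $W$ that separates $U$ from its complement so that $U$ is on its left. All these sides lie in the strip.

At corners of height strictly between $0$ and $W$, indegree equals outdegree. At a bottom corner $(x,0)$, outdegree minus indegree is $\mathbf 1_U(x-1,0)-\mathbf 1_U(x+1,0)$, and these differences sum to $1$. Hence a directed self-avoiding path leads from the bottom to the top.

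This path has $n\ge W$ sides. Its net horizontal displacement is at most $k$, so at least $(n-k)/2\ge n/4$ sides point leftward. Each such side has a site of $U$ below it and a site outside $U$ above it. The link that it crosses is therefore closed. ∎

### B. Detection Analysis

We do not require agents to be classified correctly. The following properties of paths take the place of classification.

**Definition 2.** An execution is *reliable* if, for every signal and up to time $T$:

- **(B)** If the last two agents of $\pi$ are legitimate and $\pi$ is cut at time $t$, then $\pi^-$ is cut at time $t$.
- **(F)** Suppose $\pi$ extends $\rho$ by $d$ edges, $1\le d\le h+1$, and both paths end at legitimate agents. If $\rho$ is cut at time $t\le T-W$, then $\pi$ is cut at time $t+W$.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $W>50N^2\Lambda\lambda^{-2h-2}$. With probability at least $1-\delta$, the following both hold for Algorithm 1.

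(a) The execution is reliable.

(b) If a neighbor $j$ of $i\in\mathcal L$ attacks more than $4\xi/\Delta$ times in the first $W$ rounds, then every path ending with $j,i$ is cut at time $W$.

*Proof.* The differences $\alpha_{ij}(k)-\mu_{ij}(k)$ are martingale differences, each lying in a predictable interval of length one. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2N^2e^{-2\xi^2/T}=1-\delta$,

$$\Bigl|\sum_{k<t}\bigl(\alpha_{ij}(k)-\mu_{ij}(k)\bigr)\Bigr|\le\xi\quad\text{for all neighbors } i,j\text{ and all }t\le T. \tag{4}$$

We work on this event, and note that $\xi\ge1$.

*Step 1: The reference value.* Every legitimate $i$ has a legitimate neighbor, and all conditional means are at most $E_{\mathcal L}$. Thus

$$|\beta_i^*(t)-tE_{\mathcal L}|\le\xi. \tag{5}$$

If $j$ is legitimate, then $\beta_i^*(t)-\beta_{ij}(t)\le2\xi$. If $j$ has attacked $n$ times before time $t$, this difference is at least $n\Delta-2\xi$. This proves (b).

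Put $u=1-E_{\mathcal L}$ and, for $d\ge0$,

$$R_{\pi,d}(t)=\sum_{k<t}g_{\pi,d}(k)-(1-\lambda^d)ut.$$

Then $R_{\pi,0}(t)$ counts the times $k<t$ at which $\pi$ was cut. If $\pi$ ends at a legitimate agent and $d\ge1$, (5) gives

$$|\hat R_{\pi,d}(t)-R_{\pi,d}(t)|\le\xi. \tag{6}$$

*Step 2: An attack cannot lower the expected score.* Let $\pi$ end with arbitrary agents $j,i$, and let $d\ge1$. We claim that

$$\lambda\hat g_{\pi^-,d-1}(k)+(1-\lambda)(1-\mu_{ij}(k))\ \ge\ \lambda g_{\pi^-,d-1}(k)+(1-\lambda)u. \tag{7}$$

If $f_j(k)=0$, this is an equality. If $f_j(k)=1$, the left side is at least $(1-\lambda)(u+\Delta)=\lambda+(1-\lambda)u$. The claim follows because every computed score lies in $[0,1]$.

Sum (2) over $k<t$ and apply (4) and (7). Shifting the time index on the left changes the sum by $g_{\pi,d}(t)\in[0,1]$. We obtain

$$R_{\pi,d}(t)\ge\lambda R_{\pi^-,d-1}(t)-2\xi. \tag{8}$$

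If $j$ is legitimate, (7) is always an equality, and we also obtain

$$R_{\pi,d}(t)\le\lambda R_{\pi^-,d-1}(t)+\xi. \tag{9}$$

*Step 3: Property (B).* Let $j,i$ be legitimate, and let $t$ be the first time at which $\pi$ is cut. By Step 1, the cut must result from $\hat R_{\pi,d}(t)>5\xi$ for some $d\ge1$. From (6) and (9),

$$R_{\pi^-,d-1}(t)>3\xi/\lambda\ge6\xi.$$

If $d=1$, this shows that $\pi^-$ has already been cut. If $d\ge2$, (6) gives $\hat R_{\pi^-,d-1}(t)>5\xi$, so $j$ has cut $\pi^-$ by time $t$.

*Step 4: Property (F).* The last agent of $\rho$ is legitimate, so $R_{\rho,0}(t+W)\ge W$. Apply (8) along the $d$ additional edges and then use (6):

$$\hat R_{\pi,d}(t+W)\ge\lambda^dW-\frac{2\xi}{1-\lambda}-\xi\ge\lambda^{h+1}W-5\xi.$$

Since $\xi^2=N^2W\Lambda/2$, the condition on $W$ says that $\lambda^{h+1}W>10\xi$. Hence $\pi$ is cut at time $t+W$. ∎

**Lemma 4.** Let Assumptions 1 and 3 hold, and suppose $P_0(A)=0$ and $p=P_1(A)>0$. Set

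$$W=2m\,\tau_p(h),\qquad m=\lceil4\ln(2N^{h+4}/\delta)\rceil.$$

Then Algorithm 2 is reliable with probability at least $1-\delta$.

*Proof.* Almost surely, only attacking agents cause alarms.

*Property (B).* Let $\pi$ end with legitimate agents $j,i$, and suppose $i$ cuts it in round $k$. Then $j$ objected to some extension $\pi'$ of $\pi$ with $\pi'\notin K_i(k)$. There was no alarm, so $\pi'\in K_j(k)$.

The successor of $j$ on $\pi'$ is $i$, which had not marked $\pi'$ and causes no alarms. Thus $j$ did not mark $\pi'$ by rule (a). It marked $\pi'$ by cutting the prefix that ends at $j$, and this prefix is $\pi^-$.

*A percolation field.* If $j$ attacks in round $k$, declare the link from $j$ to $i$ in that round open when $\alpha_{ij}(k)\in A$. If $j$ does not attack, declare it open according to an auxiliary independent coin with success probability $p$. Given the past and the current attack decisions, the links of a round are independent and open with probability $p$. Hence all links are independent with this probability, whatever the adversary does.

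Divide $[0,T]$ into $2N^2$ blocks of length $W/2$. A path in $G$ with between $2$ and $h+1$ vertices, together with a block, determines a percolation strip of width at most $h$. There are at most $N^{h+2}$ such paths. By (3), all these strips are crossed except with probability at most $2N^{h+4}(3/4)^m\le\delta$. Assume that they are.

*Property (F).* Let $\rho$ end at $v_0$, and let $\pi$ append $v_1,\dots,v_d$. For $1\le c\le d$, call $(c,k)$ *active* if $f_{v_c}(k)=1$ or $\pi\in K_{v_c}(k)$.

The legitimate agent $v_0$ objects to $\pi$ in every round from $t$ on. Hence $(1,k)$ is active for every $k\ge t+1$. This settles the case $d=1$.

Suppose $(c,k)$ is active and the link from $v_c$ to $v_{c'}$ is open in round $k$, where $c'=c\pm1\in\{1,\dots,d\}$. If $v_c$ attacks, it causes an alarm. Otherwise it sends a set containing $\pi$. In both cases it objects, so $\pi\in K_{v_{c'}}(k+1)$, even if the memory of $v_{c'}$ was overwritten in round $k$. Activity therefore propagates along every open link.

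The interval $[t+1,t+W]$ contains a full block. The crossing in that block makes some $(d,k)$ active with $k\le t+W$. Since $v_d$ is legitimate, it has marked $\pi$. Since it has no successor on $\pi$, it did so by cutting $\pi$. ∎

### C. Convergence to Consensus

**Lemma 5.** In a reliable execution:

(a) If a legitimate agent has accepted a signal with a legitimate owner, then the owner has raised it.

(b) If a legitimate agent accepts a signal at time $t\le T-D$, then all legitimate agents accept it by time $t+D$.

*Proof.* For (a), take a legitimate path from the owner to the accepting agent, and apply (B) repeatedly.

For (b), let $j$ accept at time $t$. Let $i$ be legitimate, and let $\pi$ be any path from the owner to $i$. Choose a legitimate path $Q$ from $i$ to $j$. Let $v$ be the last vertex of $Q$ that lies on $\pi$, and let $\rho$ be the prefix of $\pi$ ending at $v$.

Following $\rho$ and then the rest of $Q$ gives a simple path from the owner to $j$. This path is cut at time $t$, so (B) shows that $\rho$ is cut at time $t$. Consecutive legitimate agents on $\pi$ are at most $h+1$ edges apart. Fewer than $N$ applications of (F) show that $\pi$ is cut by time $t+NW$. As $\pi$ was arbitrary, $i$ accepts. ∎

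**Lemma 6.** In a reliable execution, Algorithm 3 gives all legitimate agents the same vector $y$, with $y_a=x_a(0)$ for every $a\in\mathcal L$.

*Proof.* Let $a$ be legitimate. By Lemma 5(b), all legitimate agents adopt $(a,x_a(0))$ at time $D$. For $x\ne x_a(0)$, agent $a$ could raise $(a,x,a)$ only after accepting that same signal, so it never raises it. By Lemma 5(a), no legitimate agent adopts $(a,x)$.

Let $a$ be malicious, and suppose a legitimate $i$ first adopts $(a,x)$ at time $kD$. It has not yet raised $(a,x,i)$, so it has accepted the signals of at least $k$ owners other than itself, including $a$. In particular, $k\le N-1$. It now raises its own signal. By Lemma 5(b), all legitimate agents accept these $k+1$ signals by time $(k+1)D\le T$, and adopt $(a,x)$. Thus all legitimate agents adopt the same pairs. ∎

**Theorem 1 (Consensus under Every Attack Schedule).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and choose an integer

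$$W>50N^2(1+1/\Delta)^{2h+2}\ln(2N^2/\delta).$$

Algorithms 1 and 3 achieve trustworthy consensus in $N^2W$ rounds with error $\delta$. On the same event of probability at least $1-\delta$, the following also holds. If every malicious neighbor of a legitimate agent attacks more than $N\sqrt{8W\ln(2N^2/\delta)}/\Delta$ times in the first $W$ rounds, then $z=\bar x_{\mathcal L}$.

*Proof.* The first assertion follows from Lemmas 3(a) and 6.

The attack count in the second assertion is $4\xi/\Delta$. Every path from a malicious agent $a$ to a legitimate agent contains a step from a malicious agent to a legitimate one. By Lemma 3(b), the prefix ending with that step is cut at time $W$. By (F), the whole path is cut by time $D$. All legitimate agents therefore accept $(a,x,a)$ and adopt $(a,x)$ for every $x\in\mathcal X$. Since $|\mathcal X|\ge2$, we get $y_a=\bot$. ∎

An attack count of order $\sqrt W$ is thus needed only to remove the malicious entries. Agreement and the bound (1) hold without it.

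**Theorem 2 (Consensus in the Percolation Time).** Let Assumptions 1 and 3 hold, and suppose $P_0(A)=0$ and $p=P_1(A)>0$. Algorithms 2 and 3 achieve trustworthy consensus with error $\delta$ in

$$2N^2\,\lceil4\ln(2N^{h+4}/\delta)\rceil\;\tau_p(h)$$

rounds.

*Proof.* Combine Lemmas 4 and 6. ∎

### D. Deviation under a Cover-Up Attack

For $N\ge2h+2$, let $G_{N,h}$ consist of the cycle

$$s,\ a_0,\dots,a_{h-1},\ r,\ b_{h-1},\dots,b_0,\ s$$

and a path of $N-2h-2$ further agents attached to $s$. Let $S$ consist of $s$ and these further agents. The agent $r$ and all $a_c$ have initial value $\eta$, and all $b_c$ have initial value $-\eta$. We compare two scenarios.

- In scenario $+$, the malicious agents are the $b_c$, and all agents in $S$ have value $\eta$.
- In scenario $-$, the malicious agents are the $a_c$, and all agents in $S$ have value $-\eta$.

Both satisfy Assumption 1 with $|\mathcal M|=h$.

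**Theorem 3 (Lower Bound).** Let Assumption 3 hold with arbitrary laws, and let $T<\tau_q(h)$. For every protocol on $G_{N,h}$, there are adversaries in the two scenarios such that the two laws of $\sigma_r(T)$ have total variation distance less than $1/2$. Consequently:

(a) No protocol achieves trustworthy consensus in $T$ rounds with error $1/4$.

(b) Any real estimate computed by $r$ at time $T$ differs from $\bar x_{\mathcal L}$ by at least $\eta(1-2/N)$ with probability greater than $1/4$ in one of the scenarios.

This holds for randomized protocols with unlimited memory and message length.

*Proof.* We couple each scenario to one reference execution.

*Step 1: The reference execution.* Replace $S$ by two copies $S^+$ and $S^-$, with initial values $\eta$ and $-\eta$. Connect $s^+$ to $a_0$, and connect $s^-$ to $b_0$. On its missing link, each copy of $s$ receives empty messages and independent observations with law $P_1$. All other observations are independent with law $P_0$. Every agent runs the protocol.

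*Step 2: The coupling in scenario $+$.* The adversary runs a reference execution alongside the real one, identifying $S^+$ with $S$. The two executions share the protocol's coins. The adversary simulates $S^-$, including the observations between $s^-$ and $b_0$, with fresh randomness.

Write $b_h=r$, and consider a directed link between consecutive agents among $b_0,\dots,b_h$. If its sender attacks, the real observation $\alpha$ has law $P_1$. By a maximal coupling, the adversary draws from it a reference observation $\alpha^*$ with law $P_0$ and $\mathbb P(\alpha^*\ne\alpha)=q$. These draws are independent across links. Call the link open in that round if $\alpha^*\ne\alpha$. If the sender does not attack, set $\alpha^*=\alpha$ and declare the link open by an auxiliary coin with success probability $q$. All remaining observations are shared by the two executions.

The attacks are as follows.

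- Agent $b_0$ attacks in every round. It takes its reference memory, sends its reference message to $b_1$, and sends an empty message to $s$.
- For $1\le c<h$, agent $b_c$ attacks in round $t+1$ exactly when an attacking neighbor had an open link to it in round $t$. It then takes its reference memory and sends its reference messages. It does not attack in round $0$.

Given the past, the reference observations of a round are independent and have the laws required in Step 1. In particular, $s$ observes $b_0$ through $P_1$. The simulated execution therefore has the reference law. By the same conditioning, the open links form independent percolation with parameter $q$.

*Step 3: Agreement of the executions.* Let $\kappa$ be the first round in which $b_{h-1}$ attacks and its link to $r$ is open. We claim that, for $t\le\kappa$, every real agent has its reference memory after step 1 of round $t$.

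This holds at $t=0$. Suppose it holds at some $t<\kappa$. In that round, every agent other than $b_0$ receives its reference messages. Every legitimate agent also receives its reference observations, so its next memory is correct. For $1\le c<h$, either $b_c$ receives its reference observations, or it is reset in round $t+1$. Agent $b_0$ is always reset. This proves the claim.

Every attack can be traced backward along open links to $b_0$. Hence $\kappa<T$ implies $\mathcal C(h,T)$, which has probability less than $1/4$. The law of $\sigma_r(T)$ in scenario $+$ is therefore at distance less than $1/4$ from its reference law. Exchanging the two sides gives the same conclusion for scenario $-$, with the same reference law. The triangle inequality proves the main assertion.

*Step 4: Consequences.* Any test between the scenarios based on $\sigma_r(T)$ has error probabilities that sum to more than $1/2$. The entry $y_s$ would provide such a test, which proves (a). The nominal values in the two scenarios differ by $2\eta(1-1/(N-h))\ge2\eta(1-2/N)$. Choosing the scenario whose nominal value is nearer to the estimate gives a test, which proves (b). ∎

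**Remark 2.** Bernoulli observations with means $E_{\mathcal L}$ and $E_{\mathcal L}-\Delta$ satisfy both trust assumptions, with $q=\Delta$. By Lemma 1(a), at least $\frac14(2\Delta)^{-h}$ rounds are then necessary. For $\Delta\le1/4$ and $N\ge2h+2$, the worst-case time under Assumption 2 is thus $\Delta^{-\Theta(h)}$, up to a polynomial factor in $N$.

### E. Characterizing the Consensus Time

Fix $P_0$ and $P_1$. Let $T^*(N,h)$ be the least number of rounds in which trustworthy consensus with error $1/4$ can be achieved on every graph with $N$ vertices. The case $h=N$ restricts the malicious set only by requiring a connected legitimate subgraph with at least two agents.

**Corollary 1 (Sharp Threshold).** Let Assumption 3 hold with conclusive laws and $q>0$. There is an absolute constant $C$ such that, for $N\ge2h+2$,

$$\tau_q(h)\le T^*(N,h)\le CN^2h\ln N\cdot\tau_q(h).$$

Moreover, for fixed laws and $N\to\infty$,

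$$T^*(N,N)=\begin{cases}O(N^{11/2}\ln N)&\text{if }q\ge p_c,\\[2pt] e^{\Theta(N)}&\text{if }q<p_c.\end{cases}$$

*Proof.* The first display follows from Theorem 3 and from Theorem 2 with $p=q$. For the upper bounds in the second display, use Theorem 2 with $h=N$ and Lemma 1(a),(c). For the lower bound, use Theorem 3 with $h=\lfloor N/2\rfloor-1$ and Lemma 1(b). ∎

The exponential lower bound does not depend on a large malicious fraction. Theorem 3 with $h=\lfloor\epsilon N\rfloor$ gives it for every fixed $\epsilon\in(0,1/2)$.

### F. Short Messages and False Alarms

We now assume $|\mathcal M|<N/3$. On a complete network with reliable links, Definition 1 is then met by a deterministic protocol with $O(N)$ rounds and polynomial communication and computation [10]. It suffices to simulate each of its rounds by a phase that delivers messages correctly between every two legitimate agents. Messages attributed to malicious agents may be arbitrary.

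**Proposition 1.** Let Assumptions 1 and 3 hold with $|\mathcal M|<N/3$. Suppose a set $B$ has $P_1(B)=0$ and $P_0(B)\ge p_c$. Then trustworthy consensus with error $\delta$ is achievable with rounds, message length, and computation polynomial in $N$, $\log|\mathcal X|$, and $\log(1/\delta)$, counting a test of $\alpha\in B$ as one operation.

*Proof.* Encode the simulated messages with a fixed length. Use one token for each bit that a sender $s$ must deliver to a receiver $r$. The sender holds the token throughout the phase if the bit is $1$, and never otherwise. Any other agent $i$ begins the phase without it. Agent $i$ holds it at time $t+1$ exactly when some neighbor $j$ sent it in round $t$ and $\alpha_{ij}(t)\in B$. Holders send the token to all neighbors. The receiver decodes $1$ if it ever holds the token.

Let $s$ and $r$ be legitimate. Almost surely, an observation in $B$ comes from a sender that is not attacking. If the bit is $0$, induction on time shows that no computed memory $\sigma_i(t)$ holds the token, so $r$ decodes $0$.

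If the bit is $1$, fix a legitimate path from $s$ to $r$. Its links with observations in $B$ form percolation with parameter at least $p_c$, and any crossing delivers the token. By Lemma 1(c) and (3), a phase of $O(mN^{5/2})$ rounds fails to deliver it with probability at most $(3/4)^m$. A union bound over the polynomially many tokens finishes the proof. ∎

**Proposition 2.** Let Assumptions 1 and 3 hold with $|\mathcal M|<N/3$ and $q\ge1-12^{-8}$. The laws need not be conclusive. Then trustworthy consensus with error $\delta$ is achievable in $O(N^2\ln N+N\ln(1/\delta))$ rounds, with unrestricted messages and computation.

*Proof.* Put $\varepsilon=12^{-8}$, and choose $A$ with $P_0(A)\le\varepsilon$ and $P_1(A)\ge1-\varepsilon$. Replace each observation by the bit $\mathbf 1\{\alpha\in A\}$.

Consider a phase of $W\ge2N$ rounds. Each agent begins a record with the messages it must deliver. In each round it sends its whole record, and then appends the records and observation bits it receives. A *run* specifies a connected legitimate set, the initial records, the adversary's actions, and the observation bits. A link in a given round is *wrong* if its bit differs from the sender's attack indicator.

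Each path of $G$ with $k\ge1$ edges determines a strip $[0,k]\times[0,W]$. Call a run *sparse* if, in all these strips, every contour with $n\ge W$ sides crosses fewer than $n/8$ wrong links.

By conditioning round by round, any $m$ specified links are all wrong with probability at most $\varepsilon^m$. There are at most $N^N$ paths, and each strip has at most $N3^n$ contours with $n$ sides. The actual run therefore fails to be sparse with probability at most

$$N^{N+1}\sum_{n\ge W}3^n2^n\varepsilon^{n/8}=N^{N+1}2^{1-W}. \tag{10}$$

To decode the message of $s$, agent $r$ chooses any sparse run that produces its final record and in which $s$ and $r$ are legitimate. It reads the initial record of $s$ in that run, and uses a default if there is no such run.

Suppose the actual run is sparse and $s,r$ are legitimate. Then a candidate exists. Assume that some candidate gives $s$ a different initial record. Fix a path $v_0=s,\dots,v_k=r$ that is legitimate in the actual run. Say that $(c,t)$ *differs* if $v_c$ attacks in round $t$ of the candidate, or if its records at time $t$ differ between the runs. Every site $(0,t)$ differs.

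Call a link open if it is wrong in neither run. Along an open link from a differing site, either the observation bit or the transmitted record differs, so the next site differs. Every contour with $n\ge W$ sides crosses fewer than $n/4$ closed links. Lemma 2 therefore gives an open crossing, and some site $(k,t)$ differs. Since $r$ is legitimate in both runs, its final records differ, a contradiction.

By (10), some $W=O(N\ln N+\ln(1/\delta))$ makes all $O(N)$ phases correct with probability at least $1-\delta$. ∎

## IV. Examples

We evaluate the bounds for two families of trust laws. No simulation is involved.

Let $P_0$ be uniform on $[1-w,1]$ and $P_1$ uniform on $[0,w]$, where $1/2\le w<1$. These laws are conclusive, with $A=[0,1-w)$ and $q=(1-w)/w$. The set $B=(w,1]$ has $P_1(B)=0$ and $P_0(B)=q$. By Corollary 1, polynomially many rounds suffice on all graphs exactly when

$$w\le\frac1{1+p_c}\approx0.608.$$

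The simulations of [1] use $w=0.6$, which gives $q=2/3$. Liggett proved that $p_c\le2/3$ [18], so these laws lie on the polynomial side, though only narrowly. For $w=0.7$, the mean gap is still $0.3$, and a lone persistent attacker is easy to detect. Yet $q=3/7$, and every protocol needs at least $\frac14(7/6)^h$ rounds on $G_{N,h}$.

Next, let each observation be a bit that misreports the attack indicator with probability $\epsilon\in(0,1/2)$, so that $q=1-2\epsilon$. No observation is conclusive. With $|\mathcal M|<N/3$, Proposition 2 gives polynomially many rounds for sufficiently small $\epsilon$. Theorem 3 gives an exponential lower bound when $\epsilon>(1-p_c)/2$. Both regimes therefore persist in the presence of false alarms.

## V. Conclusion

When malicious agents follow the protocol between attacks, trust observations give exact agreement on a known graph with a connected legitimate subgraph, without any lower bound on the attack rate. The time required is governed by how far colluders can carry a cover-up. For independent, conclusive observations, the same percolation process describes an attack against every protocol and a defense against every attack. This locates the transition from exponential to polynomial worst-case time at $p_c$.

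Two questions remain open. We have not located the transition for laws that are not conclusive. We also do not know whether polynomial message length suffices on general graphs when the malicious agents form a majority.
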